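# Polynomial Error Growth and Shadowing for Hessenberg Shifted QR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that rounding errors in the Hessenberg shifted QR iteration grow polynomially in the number of steps. Let $H$ be an $n\times n$ unreduced Hessenberg matrix with $\|H\|\le1$ and eigenvector condition number at most $B$. After $m$ single-shift steps with bounded shifts at distance at least $\eta$ from the spectrum, the forward error is $O(n^{12}B^2m^2\mathbf u/\eta)$, provided this quantity is small. Every subdiagonal entry has this *relative* accuracy, and no eigenvalue gap is needed. The previous bound grew like $\eta^{-m}$.

When $H$ has an eigenvalue gap, the shifts may be arbitrarily close to eigenvalues. The whole computed trajectory, while unreduced, then stays close to an exact trajectory of the same matrix with slightly perturbed shifts.

We also prove that chasing bulges of degree $k$ is forward stable with a number of bits linear in $k$, if the shifts avoid the spectrum and the subdiagonal entries are bounded below. The linear dependence is necessary in the standard rounding model. Finally, for matrices of bounded eigenvector condition number we give a randomized Ritz value strategy which decouples with logarithmic precision.

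## 1 Introduction

A convergence proof for shifted QR follows the subdiagonal entries of the exact iterates. To use such a proof in floating point, one must know that the computed iterates resemble the exact ones. Backward stability does not give this, and the iteration is generally regarded as forward unstable [PL93]. Three separate difficulties appear in the finite arithmetic analysis of Banks, Garza-Vargas and Srivastava [BGS22].

1. *Accumulation.* Taking $m$ steps amounts to a QR factorization of $p(H)$ with $\deg p=m$, and $p(H)$ is typically exponentially ill conditioned. For shifts at distance $\eta$ from the spectrum, the forward error bound of [BGS22, §3.2] is $\mathrm{poly}(n)\,\kappa_V(H)(C/\eta)^m\mathbf u$. The number of bits is therefore proportional to $m$. Whether this is avoidable is the main question left open in [BGS22, §1.3].

2. *Shifts near eigenvalues.* Good shifts approach eigenvalues, and then even one step can have a large forward error [PL93]. Watkins [Wat95, Wat96] argued that this is harmless because the shifts are still transmitted accurately through the matrix. We know of no theorem to this effect for a whole run.

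3. *Large bulges.* Applying $k$ shifts in one bulge chase performs badly when $k$ is large, a phenomenon called shift blurring. It is conjectured in [BGS22, §1.2] that precision proportional to $k$ restores forward stability.

This paper addresses all three. The first may look unavoidable: under zero shifts, the subdiagonal entry of $\left(\begin{smallmatrix}1/2&0\\ \epsilon&1\end{smallmatrix}\right)$ roughly doubles at each step while it is small. Rounding errors, however, preserve Hessenberg form and change each subdiagonal entry by a small *relative* amount. We show that such perturbations cannot excite the exponentially growing directions.

### 1.1 Results and Organization

Write $b_i(A)=A_{i+1,i}$. For unreduced Hessenberg matrices, meaning those with all $b_i\ne0$, define
$$d_0(A,A')=\max\Big\{\max_{i\le j}|A_{ij}-A'_{ij}|,\ \max_i\Big|\log\frac{b_i(A')}{b_i(A)}\Big|\Big\},\qquad d(A,A')=\min_D d_0(A,D^*A'D).$$
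The logarithm is the principal one, and $D$ ranges over diagonal unitaries, which account for sign conventions. Let $\mathrm{iqr}(H;s_1,\dots,s_j)$ be the result of exact QR steps with the indicated shifts. We write $\kappa_V$ for the eigenvector condition number, $\mathrm{gap}$ for the minimum eigenvalue gap, $\mathbf u$ for the unit roundoff, and $C$ for a large absolute constant.

Theorems 1.1–1.3 share the following assumptions:
$$H\in\mathbb C^{n\times n}\text{ is unreduced Hessenberg},\quad \|H\|\le1,\quad \kappa_V(H)\le B,\quad |s_1|,\dots,|s_m|\le3,\quad 0<\eta\le1. \tag{1}$$
Let $\widetilde H_0=H,\widetilde H_1,\dots,\widetilde H_m$ be the iterates computed with these shifts using Givens rotations. Each step may be either the one in [BGS22, §3.1] or the usual implicit single-shift step. The shifts may be chosen adaptively.

**(i) Forward Stability over Many Steps.**

**Theorem 1.1.** *Assume (1), and that every $s_j$ is at distance at least $\eta$ from $\operatorname{Spec}H$. If*
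$$\varepsilon:=Cn^{12}B^2\,\frac{m^2}{\eta}\,\mathbf u\le1, \tag{2}$$
*then $d\big(\widetilde H_j,\mathrm{iqr}(H;s_1,\dots,s_j)\big)\le\varepsilon$ for all $j\le m$.*

Thus $O(\log(nBm/\eta\varepsilon))$ bits suffice, so the dependence of the precision on $m$ drops from linear to logarithmic. The bound involves neither $\mathrm{gap}(H)$ nor the size of the subdiagonal entries. For Hermitian and unitary matrices $B=1$. Remark 4.2 extends the theorem to defective matrices, with a higher power of $m$.

**(ii) Shadowing.** Shifts near eigenvalues can cause large forward errors. These errors are fully explained by tiny changes in the shifts.

**Theorem 1.2.** *Assume (1) and (2), and that no computed subdiagonal entry is exactly zero. Suppose each open disk $D(s_j,\eta)$ contains at most one eigenvalue of $H$, counted with multiplicity. Then there are $s_1',\dots,s_m'$ with $|s_j'-s_j|\le Cn^3Bm\mathbf u$ such that*
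$$d\big(\widetilde H_j,\mathrm{iqr}(H;s'_1,\dots,s'_j)\big)\le\varepsilon\qquad\text{for all }j\le m.$$
*Moreover $s_j'=s_j$ whenever $\operatorname{dist}(s_j,\operatorname{Spec}H)\ge\eta/2$.*

The hypothesis on the disks holds for *every* choice of shifts when $\eta\le\mathrm{gap}(H)/2$. Both theorems are proved in Section 4, from a conditioning estimate established in Section 3.

**(iii) Bulge Chasing and Shift Blurring.**

**Theorem 1.3.** *Assume (1), and that every $s_j$ is at distance at least $\eta$ from $\operatorname{Spec}H$. Split the shifts into consecutive batches of size at most $k<n$, and apply each batch by one floating point bulge chase. Suppose every matrix to which a batch is applied has all subdiagonal entries of modulus at least $\omega\in(0,1]$. If*
$$\varepsilon':=n^{15}B^4m^2\,(2/\omega\eta)^{Ck}\,\mathbf u\le1,$$
*then the final matrix is within $d$-distance $\varepsilon'$ of $\mathrm{iqr}(H;s_1,\dots,s_m)$.*

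The case $k=2$ covers long runs of the Francis double-shift step. The case $m=k$ confirms the conjecture of [BGS22] for matrices with no negligible subdiagonal entry. The exponent must be linear in $k$, even when $B=\omega=1$.

**Theorem 1.4.** *Let $n\ge9$ be odd, $2\log_2n\le k<n$, and let $H$ be the $n\times n$ cyclic shift matrix. After $k$ exact steps with shift $1+1/n$, the last subdiagonal entry has modulus at most $2n^{-7/2}$. If $\mathbf u>(8/n)^k$, then a single relative error of size at most $\mathbf u$, in an otherwise exact degree $k$ bulge chase, can make this modulus at least $1/n$.*

On this example, in the standard rounding model, one large bulge needs $\Theta(k\log n)$ bits. By Theorem 1.1, $k$ small bulges need $O(\log n)$. Theorems 1.3 and 1.4 are proved in Section 5.

**(iv) Decoupling with Logarithmic Precision.** Theorem 1.1 allows a convergence proof to be carried out entirely on the exact trajectory. Section 6 illustrates this with a variant of the strategy of [BGS21]. Random samples are assumed exact, as in [BGS22].

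**Theorem 1.5.** *Let $H$ be Hessenberg with $\|H\|\le1$ and $\kappa_V(H)\le B$. Let $\delta,\phi\in(0,1/2)$, and assume $k:=\lceil\log_2(3nB)\rceil<n$. There is a randomized shifting strategy which, with probability at least $1-\phi$, produces a subdiagonal entry of modulus at most $\delta$ using $O(k^2\log(1/\delta\phi))$ single-shift steps. All operations, including the computation of Ritz values, use $O(\log(nB/\delta\phi))$ bits.*

### 1.2 Related Work

*Forward Stability.* To our knowledge, the exponential bound of [BGS22] was the best available for several steps on a general Hessenberg matrix. Parlett and Le [PL93] analyzed the forward instability of one tridiagonal step. Stewart [Ste70] and Watkins [Wat95] showed that small subdiagonal entries do not destroy the shift within one implicit step. Our one-step estimate, Lemma 2.1, follows their ideas. The new difficulty is to control how these errors propagate.

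*Integrability.* QR steps are interpolated by Toda flows [Sym82, DNT83], and they act linearly in suitable spectral coordinates, as in the tridiagonal atlas of [LST08]. This suggests slow error growth. An error bound, however, needs uniform control of the change of coordinates, and spectral coordinates degenerate when eigenvalues collide. We work with the resolvent instead. Related results on the relative accuracy of small eigenvector entries, for a class of symmetric tridiagonal matrices, are in [Osi17].

*Shift Blurring.* Large bulges were introduced in [BD89]. Watkins [Wat96] showed that a bulge carries the shifts as the eigenvalues of a small pencil, and Kressner [Kre05] related their sensitivity to pole placement. Theorem 5.1 uses a version of Watkins's pencil, and Theorem 1.4 quantifies the mechanism these authors identified.

*Logarithmic Precision.* Colbrook [Col26] gives a randomized Schur decomposition of any matrix with logarithmic precision, using the matrix sign function. Theorem 1.5 is therefore not a new complexity bound for the eigenproblem, and it uses his algorithm on $k\times k$ matrices. His proof also bounds all remaining iterations at once and then telescopes. There the iterates are bounded functions of the input, so Cauchy's formula suffices. Here the direct estimate is exponentially large.

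### 1.3 Discussion

The powers of $n$ have not been optimized, and the bounds are not useful as numerical estimates in double precision. The sensitivity bound behind Theorem 1.1 is sharp in $m$ and $\eta$, and within a square of sharp in $B$ (Remark 4.3).

Theorem 1.2 concerns the shifts that were actually used. It does not say that a given strategy would pick nearby shifts in exact arithmetic, since the rule for choosing shifts may have instabilities of its own. The results also concern the run between two deflations. We do not know whether shadowing holds for double-shift steps with shifts near eigenvalues, or whether $\omega$ can be removed from Theorem 1.3.

## 2 Preliminaries

Throughout, $n\ge2$, norms are Euclidean or spectral unless marked otherwise, and $x\lesssim y$ means $x\le Cy$. For $\Lambda\subset\mathbb C$ put $\Lambda_t=\{z:\operatorname{dist}(z,\Lambda)<t\}$.

**Exact QR Steps.** Let $A$ be unreduced Hessenberg, and let $h$ be holomorphic and nonzero near $\operatorname{Spec}A$. Factor $h(A)=QR$ with $R_{ii}>0$ and set
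$$\mathrm{iqr}(A,h)=\widehat A=Q^*AQ=RAR^{-1},\qquad\text{so that}\qquad b_i(\widehat A)=b_i(A)\frac{R_{i+1,i+1}}{R_{ii}}. \tag{3}$$
It is standard that $\mathrm{iqr}(A;s_1,\dots,s_j)=\mathrm{iqr}(A,\prod_i(z-s_i))$; see [BGS22, §3.1]. These maps commute with diagonal unitary similarities, which are isometries of $d_0$. In particular $d$ satisfies the triangle inequality.

**Paths.** The *speed* of a path $A(t)$ of unreduced Hessenberg matrices is the largest of the numbers $|\dot A_{ij}|$ for $i\le j$ and $|\dot b_i/b_i|$. The length of a path is at least the $d_0$-distance between its endpoints. Equality holds for the *straight path*, which is linear in the $A_{ij}$ and the $\log b_i$. If $\|A\|\le2$, then a straight path of length $\lambda\le1$ starting at $A$ stays within $3n\lambda$ of $A$ in norm.

**Finite Arithmetic.** We use the standard model [Hig02]: each operation may incur any relative error of size at most $\mathbf u$, and there is no underflow or overflow. The following lemma is proved in Appendix A.

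**Lemma 2.1 (One Step).** *Let $A$ be unreduced Hessenberg, $\|A\|\le2$, $|s|\le3$ and $Cn^2\mathbf u\le1$. Let $\widetilde A$ be the output of either single-shift step. There is an unreduced Hessenberg $A'$ with $d(A,A')\lesssim n^2\mathbf u$ such that $\widetilde A$ is unreduced if and only if $s\notin\operatorname{Spec}A'$. In that case*
$$d\big(\widetilde A,\mathrm{iqr}(A';s)\big)\lesssim n^2\mathbf u .$$

We also use two known inequalities.

**Lemma 2.2** ([Sun91, Theorem 1.6]). *If $\|M^{-1}\|\|E\|\le1/2$, the unitary QR factors of $M$ and $M+E$ differ by at most $4\|M^{-1}\|\|E\|_F$ in Frobenius norm.*

**Lemma 2.3** (Remez; [BE95, Theorem 5.1.1]). *Let $S$ be a subset of positive measure of an interval $J$. A real polynomial of degree at most $N$ which is bounded by $1$ on $S$ is bounded on $J$ by $T_N(2|J|/|S|-1)$, where $T_N$ is the Chebyshev polynomial.*

## 3 Conditioning of a QR Step of Arbitrary Degree

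Write $\partial_Eh(A)$ for the derivative of $h(A+tE)$ at $t=0$. The first order change in $\mathrm{iqr}(A,h)$ is governed by the lower triangular part of $Q^*\partial_Eh(A)R^{-1}$. The main result of this section bounds that part when $E$ is upper triangular. The bound is independent of the condition number of $h(A)$.

**Theorem 3.1.** *Let $\Lambda\subset\mathbb C$ have at most $n$ points, let $\ell>0$, and put $\rho=\ell/(64n^4)$. Let $A$ be unreduced Hessenberg with $\|(z-A)^{-1}\|\le K$ for all $z\notin\Lambda_\rho$. Let $h$ be holomorphic and nonzero on $\Lambda_\ell$ with $|h'/h|\le1/\ell$, and let $h(A)=QR$. Then for $E=e_\mu e_\nu^*$ with $\mu\le\nu$,*
$$\big|\big(Q^*\,\partial_Eh(A)\,R^{-1}\big)_{ij}\big|\lesssim n^2\rho K^2\qquad\text{for all } i\ge j.$$

We will express this entry in terms of two rational functions. Either may be enormous, but their product is bounded. We then show that near each cluster of eigenvalues one of the two is itself bounded, which is enough.

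### 3.1 Reduction to Two Rational Functions

Let $G(z)=(z-A)^{-1}$. The Hessenberg structure enters through a classical fact (cf. [Ike79]).

**Lemma 3.2.** *There is a strictly upper triangular matrix polynomial $N(z)$, of degree less than $n$, such that $G(z)-N(z)$ has rank one.*

*Proof.* We have $G_{n1}=\prod_ib_i(A)/\det(z-A)\ne0$. Put $N=G-Ge_1e_n^*G/G_{n1}$. Its first column and last row vanish, and rows $2,\dots,n$ of $(z-A)N$ are those of the identity. Hence $N_{1:n-1,\,2:n}$ is the inverse of $(z-A)_{2:n,\,1:n-1}$. The latter matrix is upper triangular with a constant nonzero diagonal, and the lemma follows. ∎

*Proof of Theorem 3.1.* Let $Y=Q^*\partial_Eh(A)R^{-1}$, and define
$$f=(Q^*G)_{i\mu},\qquad g=(GQ)_{\nu j},\qquad \alpha=\big(R(G-N)\big)_{i\mu},\qquad \beta=\big((G-N)R^{-1}\big)_{\nu j}.$$
Since $G-N$ has rank one,
$$\alpha\beta=\big(R(G-N)R^{-1}\big)_{ij}\,(G-N)_{\nu\mu}=(Q^*GQ)_{ij}\,G_{\nu\mu}.$$
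The second equality uses (3), and the fact that $RNR^{-1}$ and $N$ are strictly upper triangular. Consequently
$$|f|\le K,\qquad|g|\le K,\qquad|\alpha\beta|\le K^2\qquad\text{outside }\Lambda_\rho. \tag{4}$$

The functions $(h(A)-h(z))G(z)$ and $G(z)(h(A)^{-1}-h(z)^{-1})$ extend holomorphically to $\Lambda_\ell$. Since $R=Q^*h(A)$ and $R^{-1}=h(A)^{-1}Q$,
$$\alpha-hf\quad\text{and}\quad\beta-g/h\quad\text{are holomorphic on }\Lambda_\ell. \tag{5}$$

Cauchy's formula gives $\partial_Eh(A)=\frac1{2\pi\mathrm i}\oint h\,GEG\,dz$, with the integral over $\partial\Lambda_{2\rho}$. Differentiating $h(A)^{-1}$ shows that also $Y=-R\,\partial_E(1/h)(A)\,Q$. Hence
$$2\pi\mathrm i\,Y_{ij}=\oint hf\,(GR^{-1})_{\nu j}\,dz=-\oint (RG)_{i\mu}\,\frac gh\,dz .$$
If $\nu\ge j$, then $(GR^{-1})_{\nu j}=\beta$. Otherwise $\mu\le\nu<j\le i$, and $(RG)_{i\mu}=\alpha$. So $2\pi\mathrm i\,Y_{ij}$ equals $\sum_UI_1(U)$ or $-\sum_UI_2(U)$, where $U$ ranges over the components of $\Lambda_{2\rho}$ and
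$$I_1(U)=\oint_{\partial U}f\cdot h\beta\,dz,\qquad I_2(U)=\oint_{\partial U}\frac\alpha h\cdot g\,dz .$$

By (5), the product $(\alpha/h-f)(h\beta-g)$ integrates to zero over $\partial U$. Expanding it and using (4),
$$|I_1(U)+I_2(U)|=\Big|\oint_{\partial U}(\alpha\beta+fg)\,dz\Big|\le2K^2\,\mathrm{length}(\partial U). \tag{6}$$
It is therefore enough to bound one of the two integrals. The following claim is proved in the next subsection.

**Claim 3.3.** *For each $U$, either $|\alpha/h|\lesssim nK$ on all of $\partial U$, or $|h\beta|\lesssim nK$ on all of $\partial U$.*

By the claim and (4), one of $I_1(U),I_2(U)$ is $O(nK^2\,\mathrm{length}(\partial U))$. By (6), both are. The boundaries have total length at most $4\pi n\rho$, which proves the theorem. ∎

### 3.2 One of the Two Functions is Bounded

We use a device from classical minimum modulus estimates, in which the zeros of a polynomial are rotated onto a ray.

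**Lemma 3.4.** *Let $P_1,P_2$ be polynomials of degree at most $N$, where $N\ge4$, and let $0<r\le L/N^2$. Let $S\subset[r,L]$ have measure at least $L-2r$. If $\min(|P_1(z)|,|P_2(z)|)\le1$ whenever $|z|\in S$, then one of $P_1,P_2$ is bounded by $e^4$ on $\{|z|\le r\}$.*

*Proof.* Suppose $|P_1|>1$ on an entire circle $|z|=t$ with $t\in S$. Then $|P_2|\le1$ on that circle, and hence inside it.

Otherwise each such circle contains a point where $|P_1|\le1$. Write $P_1=a\prod(z-\zeta_l)$ and set $P^*(x)=|a|\prod(x-|\zeta_l|)$. Since $|P^*(|z|)|\le|P_1(z)|$, we have $|P^*|\le1$ on $S$. Apply Lemma 2.3 with $J=[-r,L]$. For $|z|\le r$,
$$|P_1(z)|\le|P^*(-r)|\le T_N\Big(1+\frac{6r}{L-2r}\Big)\le T_N\Big(1+\frac8{N^2}\Big)\le e^4,$$
where we used $T_N(1+x)\le e^{N\sqrt{2x}}$. ∎

*Proof of Claim 3.3.* Translate so that $0\in U\cap\Lambda$. Multiplying $h$ by a constant does not change $|\alpha/h|$ or $|h\beta|$, so we may assume $h(0)=1$. Then $e^{-1}\le|h|\le e$ on $\{|z|<\ell\}$.

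Let $W$ be the union of the components of $\Lambda_\rho$ which meet $\{|z|\le\ell/2\}$. Each has diameter at most $2n\rho$, so $\overline W\subset\{|z|<\ell\}$. Let $\alpha_-$ and $\beta_-$ be the sums of the principal parts of $\alpha$ and $\beta$ at their poles in $W$. By (5), for $z\notin\overline W$,
$$\alpha_-(z)=\frac1{2\pi\mathrm i}\oint_{\partial W}\frac{h(w)f(w)}{z-w}\,dw,\qquad \beta_-(z)=\frac1{2\pi\mathrm i}\oint_{\partial W}\frac{g(w)/h(w)}{z-w}\,dw .$$
The contour has length at most $2\pi n\rho$, and $|z-w|\ge\rho$ when $z\notin\Lambda_{2\rho}$. Thus
$$|\alpha_-|,\ |\beta_-|\le3nK\qquad\text{outside }\Lambda_{2\rho}. \tag{7}$$

Let $q(z)=\prod(1-z/\lambda)$, over the eigenvalues $\lambda$ of $A$ outside $W$, with multiplicity. These satisfy $|\lambda|>\ell/2$, so $1/2\le|q|\le2$ for $|z|\le L:=\ell/(4n)$. The functions
$$P_1=q\,(\alpha-\alpha_-),\qquad P_2=q\,(\beta-\beta_-)$$
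are polynomials of degree at most $2n$. By (4) we have $\min(|\alpha|,|\beta|)\le K$ outside $\Lambda_\rho$. With (7), this gives
$$\min(|P_1|,|P_2|)\le8nK\qquad\text{on }\{|z|\le L\}\setminus\Lambda_{2\rho}.$$

Put $r=4n\rho=L/(2n)^2$. The radii $t$ for which the circle $|z|=t$ meets $\Lambda_{2\rho}$ have total measure at most $r$. So Lemma 3.4, with $N=2n$, shows that one of $P_1,P_2$ is $O(nK)$ on $\{|z|\le r\}$. The curve $\partial U$ lies in this disk and outside $\Lambda_{2\rho}$. The claim now follows from (7) and the bounds on $q$ and $h$. ∎

## 4 Forward Stability and Shadowing

In this section we assume (1), and that each disk $D(s_j,\eta)$ contains at most one eigenvalue of $H$. Set
$$\Lambda=\operatorname{Spec}H,\qquad\ell=\frac{\eta}{8m},\qquad\rho=\frac{\ell}{64n^4},\qquad K=\frac{2B}\rho .$$
The only property of $B$ that we use is
$$\|(z-H)^{-1}\|\le B/\rho\qquad\text{for }z\notin\Lambda_\rho. \tag{8}$$

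### 4.1 Propagation of Errors

Let $\Delta(A)$ be the distance in norm from $A$ to the set of unitary conjugates of $H$. If $\Delta(A)<\rho/2B$, then $\|A\|\le2$, and a Neumann series gives $\|(z-A)^{-1}\|\le K$ outside $\Lambda_\rho$. Let $\mathcal N$ be the set of unreduced Hessenberg matrices with $\Delta(A)<\rho/2B$.

Call an index $j$ *close* if $s_j$ is at distance less than $\eta/2$ from an eigenvalue of $H$, which we denote $\lambda_j(H)$. This eigenvalue is simple, and its distance to the others exceeds $\eta/2$. By continuity, every $A$ with $\Delta(A)<\rho/2B$ has exactly one eigenvalue $\lambda_j(A)$ in $D(\lambda_j(H),\rho)$. Its spectral projector has norm at most $\rho K=2B$. Therefore
$$|\dot\lambda_j|\le2B\|\dot A\|\ \text{ along paths},\qquad|\lambda_j(A)-\lambda_j(H)|\le2B\Delta(A). \tag{9}$$

The idea is to let each close shift move together with its eigenvalue. For each close $j$, fix an offset $t_j\ne0$ with $|\lambda_j(H)+t_j-s_j|\le\rho$. For $A\in\mathcal N$ define
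$$s_j(A)=\begin{cases}\lambda_j(A)+t_j&j\text{ close},\\ s_j&\text{otherwise},\end{cases}\qquad\qquad\Psi_j(A)=\mathrm{iqr}(A;s_j(A)).$$
Then $|s_j(A)-s_j|\le2\rho$, and $s_j(A)$ is not an eigenvalue of $A$. Each $\Psi_j$ maps $\mathcal N$ to itself and preserves all the functions $s_l(\cdot)$.

**Lemma 4.1.** *For $1\le i\le j\le m$, the map $\Psi_j\circ\dots\circ\Psi_i$ multiplies the length of a path in $\mathcal N$ by at most $\mathcal L:=Cn^{10}B^2m/\eta$.*

*Proof.* The map sends $A$ to $\mathrm{iqr}(A,p_A)$, where $p_A(z)=\prod_{l=i}^j(z-s_l(A))$. We first replace $p_A$ by a function to which Theorem 3.1 applies.

For close $l$, the disk $D(\lambda_l(H),\ell)$ is a component of $\Lambda_\ell$. On that disk only, replace the factor $z-s_l(A)$ by the constant $-t_l$. Call the resulting function $h_A$. The only eigenvalue of $A$ in the disk is the simple eigenvalue $\lambda_l(A)$, where the two factors agree. Hence $h_A(A)=p_A(A)$.

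Wherever a factor has not been replaced, its modulus on $\Lambda_\ell$ is at least $\eta/2-\ell-2\rho\ge\eta/4$. Thus $|h_A'/h_A|\le4m/\eta\le1/\ell$.

Now let $A=A(t)$ have speed at most $1$, so that $\|\dot A\|\le3n$. Write $h=h_A$ and $h(A)=QR$. Differentiating in $t$,
$$Z:=Q^*\dot Q+\dot RR^{-1}=Q^*\,\partial_{\dot A}h(A)\,R^{-1}+Q^*\,(\dot h/h)(A)\,Q. \tag{10}$$
The constants $t_l$ do not depend on $t$. So (9) gives $|\dot h/h|\lesssim nB/\ell$ on $\Lambda_\ell$. By Cauchy's formula on $\partial\Lambda_\rho$, the last term of (10) has norm $\lesssim n\rho K\cdot nB/\ell\lesssim n^2B^2/\ell$.

For the other term, let $X$ be diagonal with $X_{11}=0$ and $X_{a+1,a+1}-X_{aa}=\dot b_a/b_a$. Then $\|X\|\le n$ and
$$\dot A=XA-AX+E,$$
where $E$ is upper triangular with entries $O(n)$. The commutator contributes
$$Q^*\big(Xh(A)-h(A)X\big)R^{-1}=Q^*XQ-RXR^{-1},$$
whose entries on and below the diagonal are at most $2n$ in modulus. By Theorem 3.1 and linearity, $E$ contributes $O(n^5\rho K^2)=O(n^9B^2/\ell)$ to each such entry. Hence
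$$y:=\max_{a\ge b}|Z_{ab}|\lesssim n^9B^2/\ell .$$

The matrix $Q^*\dot Q$ is skew-Hermitian, and $\dot RR^{-1}$ is upper triangular with real diagonal. So all entries of $Q^*\dot Q$, and all the ratios $\dot R_{aa}/R_{aa}$, have modulus at most $y$. By (3), the derivative of $Q^*AQ$ has norm at most $3n+4ny$, and the logarithmic derivatives of its subdiagonal entries are at most $1+2y$. The image path therefore has speed $O(n^{10}B^2/\ell)$. ∎

### 4.2 Proof of Theorems 1.1 and 1.2

Let $A_j'$ be the matrix supplied by Lemma 2.1 at step $j$. Then
$$d(\widetilde H_{j-1},A_j')\lesssim n^2\mathbf u,\qquad d\big(\mathrm{iqr}(A_j';s_j),\widetilde H_j\big)\lesssim n^2\mathbf u. \tag{11}$$
Exact steps preserve $\Delta$. By induction on $j$, we have $\Delta\lesssim jn^3\mathbf u$ on the straight paths realizing the distances in (11). By (2), this is less than $\rho/2B$, so these paths lie in $\mathcal N$.

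The induction requires each $\widetilde H_j$ to be unreduced. In Theorem 1.2 this is assumed. In Theorem 1.1 it follows from Lemma 2.1, because $s_j\notin\Lambda_\rho\supset\operatorname{Spec}A_j'$.

For close $j$ choose $t_j=s_j-\lambda_j(A_j')$. This is nonzero by Lemma 2.1, and it is an admissible offset. With this choice $\Psi_j(A'_j)=\mathrm{iqr}(A'_j;s_j)$ for every $j$. Define $s_j'=s_j(H)$. By (9), $|s_j'-s_j|\lesssim n^3Bm\mathbf u$, and $s'_j=s_j$ unless $j$ is close.

Fix $j$. Let $\Phi_i=\Psi_j\circ\dots\circ\Psi_i$, with $\Phi_{j+1}$ the identity. Since $\Phi_i(A_i')=\Phi_{i+1}(\mathrm{iqr}(A_i';s_i))$, Lemma 4.1 and (11) give
$$d\big(\Phi_i(\widetilde H_{i-1}),\Phi_{i+1}(\widetilde H_i)\big)\lesssim\mathcal Ln^2\mathbf u .$$
Summing over $i\le j$ yields $d(\Phi_1(H),\widetilde H_j)\lesssim m\mathcal Ln^2\mathbf u$. Finally, $\Phi_1(H)=\mathrm{iqr}(H;s_1',\dots,s_j')$. This proves Theorem 1.2. Under the hypothesis of Theorem 1.1 no index is close, so that theorem follows as well. ∎

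**Remark 4.2 (Defective Matrices).** Both theorems hold for any $B$ satisfying (8). If the largest Jordan block of $H$ has size $r$, one may take $B=C_H\rho^{1-r}$. Then $\varepsilon=C_{H,\eta}\,m^{2r}\mathbf u$. So for every fixed unreduced $H$ with $\|H\|\le 1$, and bounded shifts at a fixed distance from its spectrum, the error growth is polynomial.

**Remark 4.3 (Sharpness of Lemma 4.1).** Let $H=\left(\begin{smallmatrix}0&a^2\\1&0\end{smallmatrix}\right)$ with $0<a\le1$. Its eigenvectors are $v_\pm=(\pm a,1)$, and $\kappa_V(H)\le B:=1/a$. After $m$ steps with a shift $s>a$, the subdiagonal entry is
$$\frac{4a^2x}{\|xv_+-v_-\|^2},\qquad x=\Big(\frac{s-a}{s+a}\Big)^m.$$
At $s=a+\eta$, its logarithmic derivative with respect to $H_{12}$ has modulus at least $(1-o(1))Bm/2\eta$ as $m\to\infty$.

## 5 Bulge Chasing and Shift Blurring

Let $\|A\|\le2$, and let $p$ be monic of degree $k<n$ with roots of modulus at most $3$. Thus $\|p(A)\|\le5^k$. A bulge chase computes $p(A)e_1$ and then applies $n-1$ unitary similarities, the $j$th of which acts only on coordinates $j,\dots,j+k$.

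Let $\widetilde Q$ be the product of the exact unitaries defined by the computed vectors, and let $\widetilde A$ be the Hessenberg output. The standard error analysis of reflectors or rotations [Hig02, Chapter 19] gives
$$\widetilde Q_{ij}=0\ \text{ for }i>j+k,\qquad\|A\widetilde Q-\widetilde Q\widetilde A\|\le\epsilon,\qquad\operatorname{dist}\big(p(A)e_1,\mathbb C\widetilde Qe_1\big)\le\epsilon, \tag{12}$$
with $\epsilon=C^kn\mathbf u$, provided this is at most $1$. We use nothing else about the implementation.

### 5.1 A Stable Implicit Q Theorem

The usual proof of the implicit Q theorem divides by a subdiagonal entry once per column, and so loses a factor exponential in $n$. The band structure in (12) reduces the loss to one exponential in $k$.

**Theorem 5.1.** *Suppose (12) holds and $|b_i(A)|\ge\omega$ for all $i$, where $0<\omega\le1$. Then there is an upper triangular $\widetilde R$ with*
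$$\|p(A)-\widetilde Q\widetilde R\|_F\le n^{3/2}(2/\omega)^{Ck}\epsilon .$$

*Proof.* Let $q_j=\widetilde Qe_j$, $\mathcal E_j=\operatorname{span}(e_1,\dots,e_j)$ and $\mathcal Q_j=\operatorname{span}(q_1,\dots,q_j)$. Put
$$\delta_j=\max\{\operatorname{dist}(p(A)v,\mathcal Q_j):v\in\mathcal E_j,\ \|v\|=1\}.$$
Taking $\widetilde R$ to be the upper triangular part of $\widetilde Q^*p(A)$, it suffices to show $\delta_j\le n(2/\omega)^{Ck}\epsilon$ for all $j$. We know that $\delta_1\le\epsilon$. By (12), we also have $\operatorname{dist}(Ay,\mathcal Q_{j+1})\le\epsilon\|y\|$ for $y\in\mathcal Q_j$.

*Step 1: two crude bounds.* A unit vector in $\mathcal E_{j+1}$ can be written as $v'+aAe_j$, with $v'\in\mathcal E_j$, $|a|\le1/\omega$ and $\|v'\|\le3/\omega$. Applying $p(A)$ gives
$$\delta_{j+1}\le(5\delta_j+5^k\epsilon)/\omega. \tag{13}$$

For $j\le n-k$ let $\theta_j=|\widetilde Q_{j+k,j}|$. Coordinate $j+k$ of $p(A)e_j$ has modulus at least $\omega^k$. The same coordinate of any $y\in\mathcal Q_j$ has modulus at most $\theta_j\|y\|$. Hence $\omega^k\le5^k\theta_j+\delta_j$, and
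$$\delta_j\le\omega^k/2\quad\Longrightarrow\quad\theta_j\ge\theta:=\tfrac12(\omega/5)^k. \tag{14}$$

*Step 2: the polynomial carried by the bulge.* For $1\le j\le n-k$, let the $k$ columns of $U_j$ be an orthonormal basis of $\mathcal E_{j+k}\ominus\mathcal Q_j$. For $j<n-k$ put
$$J_j=U_{j+1}^*U_j,\qquad M_j=U_{j+1}^*AU_j .$$
Both $[U_{j+1},q_{j+1}]$ and $[U_j,e_{j+k+1}]$ are orthonormal bases of $\mathcal E_{j+k+1}\ominus\mathcal Q_j$. Complementary minors of a unitary matrix have equal modulus, so $|\det J_j|=\theta_{j+1}$. When this is nonzero, define the monic polynomial
$$p_j(z)=\det(zJ_j-M_j)/\det J_j .$$

Splitting $v\in\mathcal E_{j+k}$ into $U_jU_j^*v$ and a vector of $\mathcal Q_j$ shows that
$$U_{j+1}^*v=J_jU_j^*v,\qquad\|U_{j+1}^*Av-M_jU_j^*v\|\le\epsilon\|v\|. \tag{15}$$
For $j+1<n-k$, apply (15) at index $j+1$. It shows that $U_{j+2}^*AU_j$ equals $J_{j+1}M_j$ and is within $\epsilon$ of $M_{j+1}J_j$. Therefore
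$$\|J_{j+1}(zJ_j-M_j)-(zJ_{j+1}-M_{j+1})J_j\|\le\epsilon .$$
Both products have norm at most $3$ when $|z|=1$. Taking determinants, and writing $\|\cdot\|_\infty$ for the maximum on the unit circle,
$$\|p_{j+1}-p_j\|_\infty\le\frac{k3^k\epsilon}{\theta_{j+1}\theta_{j+2}}. \tag{16}$$
So the errors in the carried polynomial accumulate additively.

*Step 3: Cayley–Hamilton.* Let $v\in\mathcal E_j$ be a unit vector, and put $w_r=U_j^*A^rv$ for $0\le r\le k$. Since $A^rv\in\mathcal E_{j+k}$, (15) gives $\|J_jw_{r+1}-M_jw_r\|\le2^r\epsilon$ for $r<k$.

Write $\operatorname{adj}(zJ_j-M_j)=\sum_{r<k}X_rz^r$. Cauchy's estimate gives $\|X_r\|\le3^{k-1}$. Comparing coefficients in the adjugate identity yields
$$\sum_{r<k}X_r(J_jw_{r+1}-M_jw_r)=\det J_j\cdot U_j^*p_j(A)v .$$
As $p_j(A)v\in\mathcal E_{j+k}$, we conclude that
$$\operatorname{dist}(p_j(A)v,\mathcal Q_j)\le6^k\epsilon/\theta_{j+1}. \tag{17}$$

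*Step 4: the initial polynomial.* By (12) and (17), both $p(A)e_1$ and $p_1(A)e_1$ are within $6^k\epsilon/\theta_2$ of $\mathbb Cq_1$. Their $(k+1)$st coordinates are equal, and that of $q_1$ has modulus $\theta_1$. Hence $\|(p_1-p)(A)e_1\|\le4\cdot6^k\epsilon/\theta_1\theta_2$.

Define polynomials by $y_1=1$ and $b_iy_{i+1}=zy_i-\sum_{l\le i}A_{li}y_l$, so that $y_i(A)e_1=e_i$. The recurrence gives $\|(y_1,\dots,y_k)\|\le(4/\omega)^k$ on the unit circle. The coefficients of $p_1-p$ in the basis $y_1,\dots,y_k$ are the entries of $(p_1-p)(A)e_1$. Thus
$$\|p_1-p\|_\infty\le4(24/\omega)^k\epsilon/\theta_1\theta_2. \tag{18}$$

*Step 5: induction.* We have $\|(p_j-p)(A)\|\le2^k\|p_j-p\|_\infty$. So (16)–(18) give an absolute constant $C_0\ge5$ such that, for $j<n-k$,
$$\theta_1,\dots,\theta_{j+1}\ge\theta\quad\Longrightarrow\quad\delta_j\le x:=n(C_0/\omega)^{3k}\epsilon. \tag{19}$$
We may assume $(10/\omega)^2x\le\omega^k/2$, since otherwise the desired bound follows from $\delta_j\le5^k$.

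Suppose $2\le j<n-k$ and $\delta_1,\dots,\delta_{j-1}\le x$. Two applications of (13) give $\delta_j,\delta_{j+1}\le\omega^k/2$. Then (14) and (19) give $\delta_j\le x$. Hence $\delta_j\le x$ for all $j<n-k$. At most $k$ further applications of (13) bound the remaining $\delta_j$ with $j<n$ by $(10/\omega)^kx$, and $\delta_n=0$. ∎

*Proof of Theorem 1.3.* We use the notation of Section 4, where now no index is close. Let $\Omega$ denote quantities of the form $(2/\omega\eta)^{O(k)}$. By (12), each batch increases $\Delta$ by at most $C^kn\mathbf u$. So the input $A$ of every batch lies in $\mathcal N$.

Let $p$ be the shift polynomial of the batch. Cauchy's formula on $\partial\Lambda_\rho$ gives $\|p(A)^{-1}\|\le2nB(2/\eta)^k$. By Theorem 5.1 and Lemma 2.2, the output $\widetilde A$ is within $n^{7/2}B\Omega\mathbf u$ of $\widehat A=\mathrm{iqr}(A,p)$ in norm, up to a diagonal unitary similarity. By (3),
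$$|b_i(\widehat A)|\ge\frac{\omega}{\|p(A)\|\,\|p(A)^{-1}\|}\ge\frac1{nB\Omega}.$$
Hence $d(\widetilde A,\widehat A)\le n^5B^2\Omega\mathbf u$.

Since $\varepsilon'\le1$, the straight paths realizing these distances lie in $\mathcal N$. Lemma 4.1 and the telescoping sum of Section 4.2 bound the final error by $m\mathcal Ln^5B^2\Omega\mathbf u\le\varepsilon'$. ∎

### 5.2 Large Bulges Need More Bits

*Proof of Theorem 1.4.* Here $He_i=e_{i+1}$, with indices modulo $n$. The eigenvalues are the $n$th roots of unity, and all entries of the unit eigenvectors have modulus $n^{-1/2}$.

If $g(H)=QR$ is invertible, then $e_n^*Q^*$ is a multiple of $e_n^*g(H)^{-1}$. Let $Z$ be a random eigenvalue with $\mathbb P[Z=\lambda]$ proportional to $|g(\lambda)|^{-2}$. The last row of the unitary Hessenberg matrix $Q^*HQ$ has diagonal entry $\mathbb EZ$, so
$$|b_{n-1}(\mathrm{iqr}(H,g))|^2=1-|\mathbb EZ|^2=\operatorname{Var}Z .$$

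Let $s=1+1/n$ and $p=(z-s)^k$. Every eigenvalue $\lambda\ne1$ has $|s-\lambda|\ge4/n$. So for $g=p$,
$$\operatorname{Var}Z\le\mathbb E|Z-1|^2\le4n\,16^{-k}\le4n^{-7}.$$

The entries of $p(H)e_1$ are the coefficients of $p$. A relative error $\xi$ in the first entry replaces $p$ by $g=(z-s)^k+\xi(-s)^k$. Choose $\xi\in[(8/n)^k,\mathbf u]$ with $g(H)$ invertible, which excludes only finitely many values. By the implicit Q theorem, the exact chase then returns $\mathrm{iqr}(H,g)$ up to phases.

For $\zeta=e^{\pm2\pi\mathrm i/n}$ we have $|s-\zeta|\le8/n$, and so $|g(\zeta)|\le2\xi s^k\le2|g(1)|$. Hence $\mathbb P[Z\ne1]\ge1/3$. Since $g$ is real, $\mathbb E\operatorname{Im}Z=0$. Since $n$ is odd, $|\operatorname{Im}\lambda|\ge\sin(\pi/n)\ge2/n$ for every eigenvalue $\lambda\ne1$. Thus $\operatorname{Var}Z\ge4/(3n^2)$. ∎

## 6 Decoupling with Logarithmic Precision

Following [BGS21], let $\psi(A)=|b_{n-k}\cdots b_{n-1}|^{1/k}$, and let $A_{(k)}$ be the bottom right $k\times k$ corner of $A$. If $p$ is monic of degree $k$, entry $n-k$ of $e_n^*p(A)$ has modulus $\psi(A)^k$. For $\widehat A=\mathrm{iqr}(A,p)$ we have $p(\widehat A)=RQ$. This gives an inequality of [BGS21]:
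$$\psi(\widehat A)^k\le\|e_n^*p(\widehat A)\|=R_{nn}=\|e_n^*p(A)^{-1}\|^{-1}. \tag{20}$$

### 6.1 Regularized Ritz Values

The eigenvalues of $A_{(k)}$ can be very ill conditioned even when $A$ is normal. A random change in the first row of the corner repairs this. Let $w=(w_0,w')$ be uniform on the unit sphere of $\mathbb C\times\mathbb C^k$, and put
$$M(A,w)=A_{(k)}-b_{n-k}(A)\,e_1w'^{T}/w_0 .$$
Part (a) below says that the eigenvalues of this matrix are nearly optimal Ritz values in the sense of [BGS21]. Part (b) uses an area argument of the kind found in [BGKS19].

**Lemma 6.1.** *Let $A$ be unreduced Hessenberg with $\|A\|\le1$ and $\kappa_V(A)\le B$. Let $0<\epsilon\le1/2$ and $M=M(A,w)$. With probability at least $3/4$, we have $|w_0|\ge(8k)^{-1/2}$ and:*

*(a) the characteristic polynomial $\chi$ of $M$ satisfies $\|e_n^*\chi(A)\|\le\sqrt{8k}\,\psi(A)^k$;*

*(b) whenever $\|E\|\le\epsilon$, each eigenvalue of $M$ is within $CnkB^{3/2}\sqrt\epsilon$ of an eigenvalue of $M+E$.*

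*Proof.* For a fixed unit vector $x$ we have $\mathbb P[|w^Tx|\le t]\le kt^2$. So the bound on $w_0$ fails with probability at most $1/8$.

(a) Let $A'$ be $A$ with its corner replaced by $M$, and let $\pi_k=b_{n-k}\cdots b_{n-1}$. By Cayley–Hamilton, $e_n^*\chi(A')=\pi_ke_{n-k}^*$. The matrices $A$ and $A'$ differ only in row $n-k+1$, so $e_n^*A^r=e_n^*A'^r$ for $r<k$. Adding the difference of the $k$th powers gives $e_n^*\chi(A)=\pi_k(0,\dots,0,w^T)/w_0$, which proves (a).

(b) Fix $z\notin\operatorname{Spec}A$ and let $\varrho(z)=\operatorname{dist}(z,\operatorname{Spec}A)$. The $k\times(k+1)$ matrix $W=[-b_{n-k}e_1,\ z-A_{(k)}]$ contains all nonzero entries of the last $k$ rows of $z-A$. Its $k$ singular values are therefore at least $\varrho(z)/B$. Let $x$ be a unit vector spanning its kernel.

For a unit vector $v$ we have $(z-M)v=Wy$, where $y=(-w'^Tv/w_0,\,v)$. Here $\|y\|\ge1$ and $w^Ty=0$, so the sine of the angle between $x$ and $y$ is at least $|w^Tx|$. Thus $\sigma_{\min}(z-M)\ge|w^Tx|\varrho(z)/B$, and
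$$\mathbb P[\sigma_{\min}(z-M)\le2\epsilon]\le\min\Big\{1,\frac{4k\epsilon^2B^2}{\varrho(z)^2}\Big\}\le\Big(\frac{2\sqrt k\,\epsilon B}{\varrho(z)}\Big)^{3/2}.$$

When the bound on $w_0$ holds, the set $\mathcal S=\{z:\sigma_{\min}(z-M)\le2\epsilon\}$ lies in $\{|z|\le5\sqrt k\}$. Integrate over this disk and apply Markov's inequality. Outside a further event of probability $1/8$, the area of $\mathcal S$ is $O(nk(\epsilon B)^{3/2})$.

As $t$ runs over $[0,1]$, the eigenvalues of $M+tE$ trace continuous paths whose $\epsilon$-neighborhoods lie in $\mathcal S$. If the endpoints of a path are at distance $\gamma$, its $\epsilon$-neighborhood has area at least $2\epsilon\gamma$. This proves (b). ∎

### 6.2 The Strategy

The following routine simplifies the strategy of [BGS21] by searching near every Ritz value, at the cost of more steps.

> **Round**
>
> **Input:** the current iterate $\widetilde A$.
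> **Requires:** all subdiagonal entries of $\widetilde A$ exceed $\delta$ in modulus.
> **Output:** the next iterate.
>
> 1. Compute $\widetilde\psi$, an approximation of $\psi(\widetilde A)$ to within $1\%$.
> 2. Draw $w$, and compute the eigenvalues $r_1,\dots,r_k$ of $M(\widetilde A,w)$ by a backward stable method.
> 3. Draw a uniformly random translate of the square grid of mesh $\widetilde\psi/20$.
> 4. For each grid point $s$ with $|s|\le2$ that lies within $4\widetilde\psi$ of some $r_i$, apply $k$ steps with shift $s$ to a copy of $\widetilde A$.
> 5. Output a copy whose computed value of $\psi$ is at most $\widetilde\psi/4$, if there is one. Otherwise output $\widetilde A$.

Line 2 uses [Col26, Theorem 1.1], after scaling. Given a $k\times k$ matrix $M$ with $\|M\|\le1$, that algorithm uses $O(\log(k/\epsilon))$ bits and returns $Q$ and a triangular $T$. With probability at least $3/4$, they satisfy $\|M-QTQ^*\|\le\epsilon$ and $\|Q^*Q-I\|\le\epsilon$. The diagonal of $T$ is then the spectrum of a matrix within $O(\epsilon)$ of $M$.

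*Proof of Theorem 1.5.* Run $N=\lceil C\log(1/\delta\phi)\rceil$ rounds, stopping once a subdiagonal entry has modulus at most $\delta$. Each round tries $O(k)$ grid points, and so uses $O(k^2)$ steps.

Every grid has mesh at least $\delta/40$. Put $\eta=\delta\sqrt{\phi/(CnN)}$. With probability at least $1-\phi/2$, all the grids, even after rounding, are at distance at least $\eta$ from $\operatorname{Spec}H$. Until this fails, Theorem 1.1 applies, with $m\le kN$, to the accepted shifts followed by any trial shifts.

Choose $\epsilon$ so that the bound in Lemma 6.1(b) is at most $\delta/2$. Choose $\mathbf u$ so that $\varepsilon\le\epsilon/(Cnk)$ in (2), and so that line 2 has relative backward error at most $\epsilon/(Ck)$. This takes $O(\log(nB/\delta\phi))$ bits.

Consider one round. Let $A$ be the exact iterate corresponding to $\widetilde A$, with phases chosen so that $d_0(A,\widetilde A)\le\varepsilon$. It is unitarily similar to $H$ and is determined before $w$ is drawn. Also $\psi(A)\ge\delta/2$, and $\widetilde\psi$ is within $2\%$ of $\psi(A)$.

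With conditional probability at least $1/2$, the eigensolver succeeds and the conclusions of Lemma 6.1 hold for $A$. In that event the $r_i$ are the eigenvalues of a matrix within $\epsilon$ of $M(A,w)$. So each root of $\chi$ is within $\psi(A)$ of some $r_i$.

Since $\kappa_V(A)\le B$, some eigenvalue $\lambda$ has a unit right eigenvector whose last entry has modulus at least $1/(\sqrt nB)$. Therefore
$$\|e_n^*g(A)\|\ge|g(\lambda)|/(\sqrt nB)\qquad\text{for every function } g\text{ on }\operatorname{Spec}A. \tag{21}$$
Taking $g=\chi$ gives $|\chi(\lambda)|\le\sqrt{8kn}\,B\psi(A)^k\le(2\psi(A))^k$. Hence $\lambda$ is within $3\psi(A)$ of some $r_i$, and the grid point $s$ nearest to $\lambda$ is tried in line 4.

Taking $g=(z-s)^{-k}$ in (21) and using (20),
$$\psi\big(\mathrm{iqr}(A,(z-s)^k)\big)\le2|\lambda-s|\le\widetilde\psi/10 .$$
By Theorem 1.1, the corresponding computed copy passes the test in line 5.

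So each round halves $\psi(\widetilde A)$ with conditional probability at least $1/2$, and no round increases it. Initially $\psi\le1$. By a Chernoff bound, $N$ rounds suffice to reach $\psi\le\delta$, except with probability $\phi/2$. ∎

## Appendix A. Deferred Proof of Lemma 2.1

In both implementations, the $j$th rotation is formed from a computed pair $(x_j,y_j)$. Let
$$G_j=\begin{pmatrix}c_j&-\bar\sigma_j\\ \sigma_j&\bar c_j\end{pmatrix},\qquad(c_j,\sigma_j)=\frac{(x_j,y_j)}{\|(x_j,y_j)\|},$$
be the corresponding exact rotation of coordinates $j,j+1$. The machine obtains $c_j$, $\sigma_j$ and the norm with relative error $O(\mathbf u)$. Each application of a rotation to the working matrix has error $O(\mathbf u)$ in norm [Hig02, §19.6]. The matrix $Q=G_1\cdots G_{n-1}$ is unitary and Hessenberg, with $Q_{j+1,j}=\sigma_j$.

Write $b_j=b_j(A)$, and let $\doteq$ denote equality up to a factor $1+O(\mathbf u)$. It suffices to find an upper triangular $R$, with diagonal $r_1,\dots,r_n$, such that
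$$\|A-s-QR\|+\|\widetilde A-s-RQ\|\lesssim n^2\mathbf u,\qquad b_j\doteq\sigma_jr_j,\qquad b_j(\widetilde A)\doteq\sigma_jr_{j+1}. \tag{22}$$
Indeed, put $A'=QR+s$. The subdiagonal entries of $A'$ and of $RQ+s$ are $\sigma_jr_j$ and $\sigma_jr_{j+1}$ respectively. For $j<n$, both $\sigma_j$ and $r_j$ are nonzero. So $\widetilde A$ is unreduced exactly when $r_n\ne0$, that is, when $s\notin\operatorname{Spec}A'$. In that case $RQ+s$ equals $\mathrm{iqr}(A';s)$ up to phases.

*The step of [BGS22].* This step triangularizes $A-s$ from the left, applies the same rotations on the right, and adds $s$. Let $R$ be the computed triangular matrix. The norm bound in (22) follows by adding the errors of the rotations.

Entry $(j+1,j)$ is untouched before the $j$th left rotation. Hence $y_j=b_j$ and $r_j\doteq b_j/\sigma_j$. In the second phase, entry $(j+1,j)$ is created by the $j$th right rotation from the pair $(0,r_{j+1})$, and is not changed afterwards. Hence $b_j(\widetilde A)\doteq\sigma_jr_{j+1}$.

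*The implicit step.* Before rotation $j$, write the block of the working matrix in rows $j,j+1$ and columns $j-1,j$ as
$$\begin{pmatrix}x_j&a_j\\ y_j&g_j\end{pmatrix}.$$
For $j=1$, take $a_1=A_{11}$, $x_1=\mathrm{fl}(a_1-s)$ and $y_1=g_1=b_1$. The shift carried by the bulge is $\tau_j=a_j-x_jg_j/y_j$. We claim that $\tau_j=s+O(j\mathbf u)$, which is clear for $j=1$.

The left rotation turns entry $(j+1,j)$ into $-\sigma_ja_j+c_jg_j=-\sigma_j\tau_j$. Both terms on the left are $O(|\sigma_j|)$, because $c_jg_j=\sigma_j(a_j-\tau_j)$. So the computed entry is $-\sigma_j\tau'$ with $\tau'=\tau_j+O(\mathbf u)$. Let $a'$ be entry $(j+1,j+1)$ at this moment. The right rotation produces
$$x_{j+1}=\sigma_j\big(a'-c_j\tau'+O(\mathbf u)\big),\qquad a_{j+1}=|\sigma_j|^2\tau'+\bar c_ja'+O(\mathbf u).$$
If $j\le n-2$, it also produces $y_{j+1}\doteq\sigma_jb_{j+1}\ne0$ and $g_{j+1}\doteq\bar c_jb_{j+1}$. The displayed formulas imply
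$$a_{j+1}-\bar c_jx_{j+1}/\sigma_j=\tau_j+O(\mathbf u). \tag{23}$$
Thus $\tau_{j+1}=\tau_j+O(\mathbf u)$, proving the claim.

Define
$$r_1=\frac{b_1}{\sigma_1},\qquad r_j=\frac{\bar\sigma_{j-1}y_j+c_{j-1}g_j}{\sigma_j}\doteq\frac{b_j}{\sigma_j}\quad(1<j<n),\qquad r_n=\frac{x_n}{\sigma_{n-1}}.$$
The output satisfies $b_j(\widetilde A)\doteq y_{j+1}/\sigma_{j+1}\doteq\sigma_jr_{j+1}$ for $j\le n-2$, and $b_{n-1}(\widetilde A)=x_n=\sigma_{n-1}r_n$. This gives the last two conditions in (22).

Let $Q_{j-1}=G_1\cdots G_{j-1}$. The working matrix $A^{(j)}$ before rotation $j$ equals $Q_{j-1}^*AQ_{j-1}+O(n\mathbf u)$. Also $Q_{j-1}^*e_j=\bar\sigma_{j-1}e_{j-1}+c_{j-1}e_j$, read as $e_1$ when $j=1$. So for $j<n$,
$$Q_{j-1}^*(A-s)e_j=(A^{(j)}-\tau_j)(\bar\sigma_{j-1}e_{j-1}+c_{j-1}e_j)+O(n\mathbf u).$$
By the definition of $\tau_j$, the vector $(a_j-\tau_j,g_j)$ is parallel to $(x_j,y_j)$. Rows $j,\dots,n$ of the main term are therefore $r_j(c_j,\sigma_j,0,\dots,0)$.

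Applying the remaining rotations, we see that rows $j,\dots,n$ of $Q^*(A-s)e_j$ equal $(r_j,0,\dots,0)+O(n\mathbf u)$. The same holds for $j=n$, since by (23) the last entry is
$$\bar\sigma_{n-1}x_n+c_{n-1}(a_n-s)+O(n\mathbf u)=r_n+O(n\mathbf u).$$

Let $R$ have diagonal $r_1,\dots,r_n$ and agree with $Q^*(A-s)$ above the diagonal. Then $\|Q^*(A-s)-R\|\lesssim n^{3/2}\mathbf u$. Since $\widetilde A=Q^*AQ+O(n\mathbf u)$, the norm bound in (22) follows. ∎
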